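# Limiting Misinformation Without Its History: Lookup Bounds for Competing Campaigns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that discovers a rumor can list the users who have just adopted it far more easily than it can recover its history. Budak, Agrawal and El Abbadi found that a limiting campaign planned from this list alone did almost as well as one planned from complete data, and they asked whether the finding generalizes. We study planners that receive the list and may look up the states of $Q$ users of their choice.

For equally contagious campaigns in the independent cascade model, we give a polynomial time planner whose $k$ seeds save, in expectation and on every $n$-node network, at least
$$\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}-O\!\left(\frac{k\,r\,D\,\ln^2(n/\varepsilon)}{\varepsilon^3Q}\right)\sigma$$
users. Here OPT is the optimum with complete data, $\sigma$ is the expected size of the unopposed rumor, $r$ is the detection delay, and $D$ is one plus the mean adoption round. So if $r$ and $D$ are polylogarithmic and a constant fraction of the outbreak can be saved, then $k\cdot\mathrm{polylog}(n)$ lookups recover the best efficient guarantee available with complete data.

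We prove that the factor $k/Q$ and a nearly linear dependence on the rumor's duration are necessary. We also show that equal contagiousness cannot be relaxed to an inequality in either direction: $\Omega(n/\log n)$ lookups may then be needed, even for short cascades.

**Keywords:** social networks, misinformation, competing campaigns, incomplete data, query complexity

## 1. INTRODUCTION

A campaign against a rumor has to be planned after the rumor has been spreading for some time. The users who adopted it in the latest round determine where it can go next. Earlier adopters matter as well, because they no longer pass on either the rumor or its correction. A planner who does not know them may defend a community that is already lost, or one that is no longer in danger.

Budak, Agrawal and El Abbadi [4], who introduced the *eventual influence limitation* problem (EIL), left two questions about this missing history.

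- In their Section 6.3 they ran the greedy algorithm knowing only the newly activated nodes. On a Facebook network it achieved 99% of its complete-data performance for small delays and 92–96% for large ones. They asked whether predicting the history is needed at all.
- In their Section 6.1.2 they asked for a scalable method, with guarantees, for telling the newly activated nodes from the other active nodes. Their purpose was again to choose seeds.

We treat the two seed selection problems together by measuring how much history a planner has to retrieve. The planner receives a list of active nodes that includes all the newly activated ones, and it may look up a limited number of nodes.

Our main result (Theorem 4.2) is the guarantee stated in the abstract. It holds in the campaign-oblivious model of [4], for every network and every set of sources. The planner knows neither the sources nor the delay, and it never reconstructs the cascade. When the list is the whole active set, the factor $D$ and one logarithm disappear.

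The reason is structural (Theorem 4.1). An earlier adopter that can affect the future of a user $w$ must have narrowly missed reaching $w$ sooner. Such near misses are rare on every network: there are at most $r+1$ relevant earlier adopters per eventual adopter, in expectation, however large the cascade is. The same argument shows that the rule of [4], which makes no lookups, comes within $\varepsilon\sigma$ of the optimum in this model if its budget is multiplied by $(r+1)(3/\varepsilon)^{2r+1}$ (Theorem 4.3).

We then establish the limits of these results. With the same budget and no lookups, no constant fraction of the optimum can be guaranteed. More generally, the dependence on $k/Q$ is optimal, and a nearly linear dependence on the duration is unavoidable (Theorem 5.1). If the campaigns have different rates, there are short cascades in which one seed saves almost everybody, yet finding it takes $\Omega(n/\log n)$ lookups (Theorem 6.1). This includes the high-effectiveness model used for the main incomplete-data experiments of [4].

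Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the upper bounds, Sections 5 and 6 give the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [7] introduced the live-edge analysis of influence maximization, and Borgs et al. [3] introduced reverse sampling. Tong et al. [14] and Simpson et al. [13] adapted reverse sampling to limiting campaigns. These algorithms achieve ratio $1-1/e-\varepsilon$ when the state of the rumor is known. EIL contains maximum coverage, so no larger constant than $1-1/e$ is possible in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [6].

For incomplete data, the closest work is the predictive hill climbing heuristic of [4], which estimates the missing states and then optimizes. Later work studied the estimation step on its own. Xiao et al. [15] show that computing posterior infection probabilities is #P-hard. Qiu et al. [9] show that approximating the probability of a snapshot of an SIR epidemic is NP-hard. Our planner solves neither problem. Eckles et al. [5] bound the number of queries needed for seeding when the *network* is unknown. In our setting the network is known, and the queries concern one realized cascade.

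Several of our tools are borrowed. Checking only the path that currently looks best comes from lazy path planning [1], and re-evaluating only the most promising seed comes from the lazy greedy algorithm [8]. Exchanging closed pivotal edges for open ones is standard in percolation [11] and in the study of average sensitivity [2]. Our version for several edges follows Razborov's encoding proof of the switching lemma [10]. The random barrier in Section 5 is suggested by the low-revealment explorations of Schramm and Steif [12]. To our knowledge, the bound on the relevant part of a cascade's history and the resulting lookup bounds are new.

## 3. DIFFUSION OF MISINFORMATION

### 3.1 Diffusion Models

Let $G=(N,E)$ be a directed graph with $n\ge2$ nodes. The rumor $C$ starts from a nonempty source set in round 0. The limiting campaign $L$ starts from its seeds at the end of round $r\ge1$. A seed that has already adopted $C$ has no effect.

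A node that adopts a campaign tries once, in the next round, to pass it along each outgoing edge $e$. The attempt succeeds with probability $p_{C,e}$ or $p_{L,e}$. Adoption is permanent, and $L$ wins ties. This is the multi-campaign independent cascade model (MCICM) of [4]. The *high-effectiveness* case is $p_{L,e}=1$. The *campaign-oblivious* model (COICM) is the case $p_{C,e}=p_{L,e}=p_e$.

In COICM each edge is tried at most once. We may therefore draw a *live graph* $X$ in advance, keeping each edge $e$ independently with probability $p_e$.

### 3.2 Problem Definition

Let $d(v)$ be the round in which $v$ adopts $C$ when there are no seeds, with $d(v)=\infty$ if it never does. At detection the nodes are divided into
$$O=\{d<r\},\qquad \Xi=\{d=r\},\qquad \Sigma=\{d>r\}.$$
We call these nodes *old*, *new* and *inactive*. The *active* set is $\Lambda=O\cup\Xi$, and the *snapshot* is $s=(O,\Xi)$.

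A node is *saved* if it adopts $C$ without the seeds but not with them. Let $\pi_s(S)$ be the expected number of nodes saved by the seed set $S$, given $s$. Define
$$\mathrm{OPT}_s=\max_{|S|\le k}\pi_s(S),\qquad \mathrm{OPT}=\mathbb E\,\mathrm{OPT}_s,$$
$$\sigma=\mathbb E\,|\{w:d(w)<\infty\}|,\qquad D=\frac1\sigma\,\mathbb E\sum_{w:\,d(w)<\infty}(d(w)+1).$$

A *planner* receives $G$, the edge probabilities, $k\ge1$, and a list $U$ with $\Xi\subseteq U\subseteq\Lambda$. The list may depend arbitrarily on the first $r$ rounds. Before round $r+1$, the planner makes at most $Q$ adaptive *lookups* and chooses at most $k$ seeds. A lookup reports whether one node is old, new or inactive. The two situations in Section 1 are $U=\Xi$ and $U=\Lambda$.

Expectations are over the cascade and the planner's random choices.

## 4. INFLUENCE LIMITATION WITH LOOKUPS

Throughout this section the model is COICM.

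### 4.1 Scenarios and Obstacles

Fix a snapshot, a live graph and a target $w$. Let $\ell(v)$ be the length of a shortest live path from $v$ to $w$ whose nodes after $v$ all lie in $\Sigma$. In particular, $\ell(w)=0$. Put
$$\delta=\min_{x\in\Xi}\ell(x),$$
where a minimum over the empty set is $\infty$.

- A node $v\in\Sigma$ *rescues* $w$ if $\ell(v)\le\delta<\infty$.
- A node $y\in O$ is an *obstacle* if $\ell(y)$ is finite and $\ell(y)\le\delta$.

If the live graph is the one that produced the snapshot, then
$$d(w)=r+\delta\qquad\text{for all }w\notin O.\tag{1}$$
Indeed, a shortest path from the sources has a new node at position $r$ and only inactive nodes after it. This gives $d(w)\ge r+\delta$, and the reverse inequality is immediate.

The following is the shortest path criterion of [4], stated for a snapshot.

**CLAIM 1.** *A node $w$ is saved if and only if some seed rescues it in the true live graph.*

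**PROOF.** Suppose that a seed $v_0$ rescues $w$ along $v_0,\dots,v_j=w$, with $j\le\delta$. By (1), $d(v_i)+j-i\ge r+\delta$, so $d(v_i)\ge r+i$. Seeds never make $C$ arrive earlier, and $L$ wins ties. By induction, $v_i$ adopts $L$ by round $r+i$.

Conversely, a saved node has $\delta<\infty$, and it adopts one of the campaigns by round $r+\delta$. It must adopt $L$. Its chain of adoptions is a live path in $\Sigma$ of length at most $\delta$ that starts at a seed. □

A *scenario* consists of a fresh live graph on all of $G$ and a uniformly random target. The planner can draw scenarios without lookups. The first $r$ rounds examine only edges leaving $O$, and rescuing does not depend on those edges. Claim 1 therefore gives
$$\pi_s(S)=n\cdot\Pr[\text{some node of }S\text{ rescues the scenario's target}\mid s].\tag{2}$$

For a scenario with obstacle set $B$, define
$$Z_0=\mathbf 1[\delta<\infty]+|B|,\qquad Z=(\delta+1)\mathbf 1[\delta<\infty]+\sum_{y\in B}(\ell(y)+1).$$
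The first term of $Z$ is zero when $\delta=\infty$. These quantities will bound the cost of working with the scenario.

### 4.2 Counting the Obstacles

Fix $w$, and compute the snapshot, $\ell$ and $\delta$ from the true live graph $X$. Call an edge $e=(y,u)$ of $G$ a *near miss* if
$$y\in O,\qquad u\in\Sigma,\qquad \ell(u)<\delta.$$
Near misses exist only when $w\in\Sigma$. A near miss is absent from $X$, since otherwise $u$ would be active. Write $o_e=p_e/(1-p_e)$.

**CLAIM 2.** *(a) For every $j\ge1$, with $J$ ranging over the sets of $j$ near misses,*
$$\mathbb E\sum_J\prod_{e\in J}o_e\le r^j\Pr[d(w)<\infty].$$
*(b) With $e=(y,u)$ ranging over the near misses,*
$$\mathbb E\sum_e o_e(\ell(u)+2)\le r\,\mathbb E\big[(d(w)+1)\mathbf 1[d(w)<\infty]\big].$$

**PROOF.** In each live graph in which the sources reach $w$, designate one shortest path from the sources to $w$.

Let $J$ be a nonempty set of near misses of $X$, and let $(y,u)\in J$. In $X\cup J$, the distance from the sources to $w$ is at most
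$$(r-1)+1+\ell(u)<r+\delta=d(w).$$
The designated path of $X\cup J$ must therefore contain an edge of $J$. The tail of this edge is at distance less than $r$ from the sources, so the edge is among the first $r$ edges of the path.

Record the position of the first such edge, remove it from $J$, and repeat until $J$ is empty. This produces a word in $\{1,\dots,r\}^{|J|}$. The graph $X\cup J$ and the word determine $(X,J)$: we repeatedly find the designated path and delete the edge at the recorded position. Moreover,
$$\Pr[X]\prod_{e\in J}o_e=\Pr[X\cup J].$$
Each graph in which $w$ is reachable arises from at most $r^j$ pairs $(X,J)$ with $|J|=j$. This proves (a).

For (b), let $J=\{e\}$ with $e=(y,u)$, and consider the part of the designated path from $u$ to $w$. It lies in $X$. If it avoids $\Lambda$, its length is at least $\ell(u)$. Otherwise its last active node has a live edge into $\Sigma$ and is therefore new, so its length is at least $\delta>\ell(u)$.

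In both cases the distance from the sources to $w$ in $X\cup\{e\}$ is at least $\ell(u)+1$. The weight $\ell(u)+2$ is thus at most that distance plus one, and the same count proves (b). □

**THEOREM 4.1.** *For every network, source set and delay, a scenario drawn independently of the cascade satisfies*
$$n\,\mathbb E Z_0\le(r+1)\sigma,\qquad n\,\mathbb EZ\le(r+1)D\sigma.$$

**PROOF.** Generate the scenario's graph from $X$ by redrawing the edges that leave $O$. Given the snapshot, the result has the distribution of a fresh live graph. Redrawing changes neither $\delta$ nor the values of $\ell$ outside $O$.

Fix the target $w$. If $w\in O$, then $Z=Z_0=1$. If $w\notin O$, then by (1) the first term of $Z$ is at most $(d(w)+1)\mathbf 1[d(w)<\infty]$. Summed over $w$, these contributions have expectation at most $D\sigma$ for $Z$, and at most $\sigma$ for $Z_0$.

It remains to count obstacles when $w\notin O$. Each obstacle $y$ is the tail of a near miss $(y,u)$ that became live on redrawing and satisfies $\ell(y)=\ell(u)+1$. Given $X$, a near miss $e$ becomes live with probability $p_e\le o_e$. Summing Claim 2(b) over $w$ bounds the contribution to $Z$ by $rD\sigma$. Claim 2(a) with $j=1$ bounds the contribution to $Z_0$ by $r\sigma$. □

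### 4.3 Hill Climbing with Lookups

A scenario has few obstacles on average, but it may have nearly $n$ rescuers, so we cannot check them all. Instead we assume that a path is usable until a lookup shows otherwise.

Each scenario $i$, with target $w_i$, keeps its own set $K_i$ of nodes found to be old. To *walk* a path is to look up its nodes one at a time, starting from $w_i$ and moving backwards, until an active node is found or the path ends. Once $\delta_i$ is known, a node $v\notin U$ is a *candidate* for scenario $i$ if it has a live path to $w_i$ of length at most $\delta_i$ that avoids $K_i$. Every rescuer is a candidate.

Figure 1 uses the parameter $\eta=\varepsilon/(1+\ln n)$, where $0<\varepsilon<1$.

> **Phase 1.** For each of $M$ scenarios, set $K_i=\emptyset$ and repeat:
>
> 1. Find a shortest live path from $U$ to $w_i$ that avoids $K_i$. If there is none, set $\delta_i=\infty$ and stop.
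> 2. Walk the path. If an old node is found, add it to $K_i$. Otherwise set $\delta_i$ to the length of the path and stop.
>
> Declare the scenarios with $1\le\delta_i<\infty$ *open*.
>
> **Phase 2.** Repeat until $k$ seeds have been accepted:
>
> 3. Choose $v$ to maximize the number $g$ of open scenarios for which it is a candidate. If $g=0$, stop.
> 4. In each of these scenarios, take a shortest live path from $v$ to $w_i$ that avoids $K_i$. Walk the $g$ paths together, making one lookup per unfinished path in each step.
> 5. A walk that finds an old node in step $j$ *fails* and has *charge* $j$. Add that node to $K_i$.
> 6. If, after some step $j$, the total charge of this trial is at least $\eta gj$, abandon the trial and return to line 3.
> 7. Otherwise accept $v$ and close the scenarios whose walks did not fail.

**Figure 1: Hill climbing with lookups**

**CLAIM 3.** *The algorithm runs in time polynomial in $n$ and $M$. Its seeds rescue at least $1-1/e-\varepsilon$ times as many of the $M$ scenarios as any $k$ seeds. It makes at most $(2/\eta)\sum_iZ^{(i)}$ lookups. If it is known that $U=\Lambda$, then $\sum_iZ_0^{(i)}$ lookups suffice.*

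**PROOF.** *Correctness of the walks.* A path attaining $\delta_i$ starts in $U$ and avoids $K_i$. Hence each path in Phase 1 has length at most the true $\delta_i$. Only its first node belongs to $U$, and that node is active. If the walk finds no old node, the path starts at a new node and continues in $\Sigma$, so its length equals $\delta_i$.

A walk in Phase 2 cannot stop at a new node. Such a node would be at least $\delta_i$ edges from $w_i$, so it would be $v$, whereas $v\notin U$. A walk that does not fail therefore certifies that $v$ is a rescuer.

Suppose that a walk in either phase stops at an old node $y$. The part of the path after $y$ lies in $\Sigma$, and the part from $y$ is a shortest path avoiding $K_i$. Its length is therefore exactly $\ell(y)$, which is at most $\delta_i$. So $y$ is an obstacle, and the walk used $\ell(y)+1$ lookups. Each obstacle is found at most once in each scenario. Every abandoned trial finds one, which also proves the bound on running time.

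*Lookups.* A trial abandoned after step $j$ uses at most $gj$ lookups, which is at most $1/\eta$ times its total charge. Outside abandoned trials, a walk that finds an obstacle $y$ costs $\ell(y)+1$. Each scenario has at most two other walks, one in each phase, and each costs at most $\delta_i+1$. The total is at most $(2/\eta)\sum_iZ^{(i)}$.

If $U=\Lambda$, nodes outside $U$ are known to be inactive. Each walk in Phase 1 then needs one lookup. Phase 2 needs none, because any active node at which a walk stops is old.

*Quality.* Consider an accepted trial lasting $T\le n$ steps, and let $c_j<\eta gj$ be its total charge after step $j$. With $c_0=0$, the number of failures is
$$\sum_{j=1}^T\frac{c_j-c_{j-1}}j=\frac{c_T}T+\sum_{j<T}\frac{c_j}{j(j+1)}\le\eta g(1+\ln n)=\varepsilon g.$$
So the trial closes at least $(1-\varepsilon)g$ scenarios.

If some $k$ seeds rescue $R$ scenarios and $R'$ scenarios have been closed, then $g\ge(R-R')/k$. After $k$ acceptances, at least $(1-e^{-(1-\varepsilon)})R\ge(1-1/e-\varepsilon)R$ scenarios are closed. If the algorithm stops with $g=0$, then $R'\ge R$. □

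The planner runs Figure 1 on fresh scenarios for each power of two $M\le2nQ$, in increasing order. It stops if a run needs a lookup beyond the total budget $Q$. It returns the output of the last completed run, or the empty set if there is none.

**THEOREM 4.2.** *There is an absolute constant $c$ with the following property. For $Q\ge1$ and $0<\varepsilon<1$, there is a planner for COICM that runs in time polynomial in the input size and $Q$, makes at most $Q$ lookups, and saves in expectation at least*
$$\Big(1-\frac1e-\varepsilon\Big)\mathrm{OPT}-c\,\frac{k\,r\,D\ln^2(n/\varepsilon)}{\varepsilon^3Q}\,\sigma$$
*nodes. This holds for every network, source set, delay $r\ge1$ and list $\Xi\subseteq U\subseteq\Lambda$. If the planner knows that $U=\Lambda$, the subtracted term can be replaced by*
$$c\,\frac{k\,r\ln(n/\varepsilon)}{\varepsilon^2Q}\,\sigma.$$

**PROOF.** Condition on the snapshot and the list, and assume $\mathrm{OPT}_s>0$. Put
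$$z_s=n\,\mathbb E[Z\mid s],\qquad \lambda=k\ln(n+1)+\ln\frac4\varepsilon,\qquad M_0=\frac{3\lambda n}{\varepsilon^2\,\mathrm{OPT}_s}.$$
If $M_0>nQ$, then $\mathrm{OPT}_s<3\lambda/(\varepsilon^2Q)$, and we count all of it as a loss. Suppose now that $M_0\le nQ$.

By (2), the number of scenarios that $S$ rescues in a run of size $M$ is binomial with mean $M\pi_s(S)/n$. For $|S|\le k$, the Chernoff bound shows that it differs from its mean by more than $\varepsilon M\,\mathrm{OPT}_s/n$ with probability at most $2e^{-\lambda M/M_0}$.

Take a union bound over these sets and over all powers of two $M\ge M_0$. With probability at least $1-4(n+1)^ke^{-\lambda}=1-\varepsilon$, no such deviation occurs. By Claim 3, every completed run with $M\ge M_0$ then returns a set of value at least $(1-1/e-3\varepsilon)\mathrm{OPT}_s$.

The runs up to and including the first one with $M\ge M_0$ use fewer than $4M_0$ scenarios in total. By Claim 3 and Markov's inequality, they need more than $Q$ lookups with probability at most $8M_0z_s/(\eta nQ)$. Multiplying this probability by $\mathrm{OPT}_s$ bounds the resulting loss.

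In all cases, the conditional expected saving is therefore at least
$$\Big(1-\frac1e-4\varepsilon\Big)\mathrm{OPT}_s-\frac{24\lambda z_s}{\varepsilon^2\eta Q}-\frac{3\lambda}{\varepsilon^2Q}.$$
Average over the snapshot. Theorem 4.1 gives $\mathbb Ez_s\le2rD\sigma$, and $r,D,\sigma\ge1$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the first bound. The second follows in the same way, with $Z_0$ in place of $2Z/\eta$. □

In particular, if $\mathrm{OPT}\ge a\sigma$, then $O\big(krD\ln^2(n/\varepsilon)/(a\varepsilon^4)\big)$ lookups give the purely multiplicative ratio $1-1/e-2\varepsilon$.

### 4.4 Hill Climbing without Lookups

Let $\tilde\pi(S)$ be the saving computed as if every node outside $\Xi$ were inactive. The rule tested in [4] applies the greedy algorithm to $\tilde\pi$. We analyze it with exact marginal gains.

**THEOREM 4.3.** *In COICM, let $0<\varepsilon<1$ and $k'\ge k(r+1)(3/\varepsilon)^{2r+1}$. The $k'$ greedy seeds for $\tilde\pi$ save at least $\mathrm{OPT}-\varepsilon\sigma$ nodes in expectation, where OPT refers to budget $k$.*

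**PROOF.** Let $S$ be the greedy set, and let $S^*$ attain $\mathrm{OPT}_s$. Let $\tau_s$ be the expected number of nodes reachable from $\Xi$ in a fresh live graph on $G$.

If a target is reachable, the last active node on a path to it shows that either $\delta<\infty$ or there is an obstacle. Thus $\tau_s\le n\,\mathbb E[Z_0\mid s]$. Since $\tilde\pi$ is a coverage function bounded by $\tau_s$, every marginal gain after $k'$ greedy steps is at most $\tau_s/k'$. Theorem 4.1 gives
$$\mathbb E[\tilde\pi(S\cup S^*)-\tilde\pi(S)]\le k(r+1)\sigma/k'.\tag{3}$$

Let $F_w$ be the event that $S^*$ rescues $w$ in $X$ and $S$ does not. Redraw the edges leaving $O$. Given $X$, all near misses of $w$ stay absent with probability $P_w=\prod_e(1-p_e)$, and in that case there is no obstacle.

If there is no obstacle and $\delta<\infty$, then no live path of length at most $\delta$ into $w$ contains an old node. Treating $O$ as inactive then changes neither $\delta$ nor the set of rescuers. Consequently $\sum_w\mathbb E[\mathbf 1_{F_w}P_w]$ is at most the left side of (3).

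By concavity,
$$P_w^{-1/(2r)}=\prod_e(1+o_e)^{1/(2r)}\le\prod_e\Big(1+\frac{o_e}{2r}\Big).$$
Expanding the product and applying Claim 2(a) yields
$$\mathbb E\big[P_w^{-1/(2r)}-1\big]\le\sum_{j\ge1}2^{-j}\Pr[d(w)<\infty]=\Pr[d(w)<\infty].$$
For $b=(\varepsilon/3)^{2r}$, Markov's inequality gives $\sum_w\Pr[P_w<b]\le\sigma/(3/\varepsilon-1)\le\varepsilon\sigma/2$. The expected shortfall from OPT is therefore at most
$$\sum_w\Pr[F_w]\le\frac{k(r+1)\sigma}{bk'}+\frac{\varepsilon\sigma}2\le\varepsilon\sigma.\qquad\square$$

## 5. THE NECESSITY OF LOOKUPS

In this section and the next, the source set is random, and OPT and $\sigma$ are averaged over it. The lower bounds hold even if the planner has unlimited time and knows both the delay and the distribution of the sources.

**THEOREM 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma<1$, and let $k,t\ge1$ and $Q\ge0$ be integers. In each case below there is a COICM instance, of size polynomial in $k,t,Q$ and $1/\gamma$, on which every planner with $Q$ lookups saves at most $\gamma\,\mathrm{OPT}$ nodes in expectation.*

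*(a) The list is $U=\Xi$, the delay is $2t+2$, the rumor ends by round $4t+5$, and*
$$\mathrm{OPT}\ge c\gamma\,\frac{k}{k+Q\ln(t+1)/t}\,\sigma.$$
*(b) The list is $U=\Lambda$, the delay is 3, the rumor ends by round 5, and $\mathrm{OPT}\ge c\gamma\sigma k/(k+Q)$.*

**PROOF.** We build a gadget with $V$ leaves and at most $\gamma V/400$ other nodes. Its sources are chosen in one of two modes, *threat* or *decoy*. For some integer $m\ge1$, it will have three properties.

1. In threat mode the snapshot is deterministic, and one seed saves at least $V/100$ nodes in expectation.
2. In decoy mode no leaf adopts $C$ after round $r$.
3. For any fixed $m-1$ nodes, with probability at least $1/2$ the decoy mode gives the same list and the same answers on these nodes as the threat mode.

*From the gadget to the bound.* Take $J=\lceil3200(k+Q/m)/\gamma\rceil$ disjoint copies. Put each in threat mode independently with probability $\theta=k/J$. The number $Y$ of threats has mean $k$ and variance at most $k$, so
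$$\mathbb E\min(k,Y)=k-\tfrac12\mathbb E|Y-k|\ge k/2.$$
Hence $\mathrm{OPT}\ge kV/200$. Since $\sigma\le2VJ$, we have $\mathrm{OPT}\ge k\sigma/(400J)$.

Call a copy *marked* if it receives a seed or at least $m$ lookups. At most $k+Q/m$ copies are marked.

Consider one copy, and fix the planner's random choices and the pasts of all other copies. The planner's run is then determined when this copy is a threat. If that run marks the copy, property 3 shows that the planner also marks it in decoy mode with probability at least $1/2$. Thus
$$\Pr[\text{marked}\mid\text{threat}]\le2\Pr[\text{marked}\mid\text{decoy}].$$
The expected number of marked threats is therefore at most $\frac{2\theta}{1-\theta}(k+Q/m)\le4\theta(k+Q/m)$. By property 2, the expected saving is at most
$$2V\cdot4\theta(k+Q/m)+\frac{k\gamma V}{400}\le\frac{k\gamma V}{200}\le\gamma\,\mathrm{OPT}.$$

It remains to construct the gadgets. Edges have probability 1 unless stated otherwise. In both gadgets a hub $h$ has an edge to every leaf, and $V$ is chosen last.

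*Gadget for (b).* Take a path of three edges from $a$ to $x$, and an edge $(x,h)$ of probability $1/2$. The sources are $\{a\}$ in threat mode and $\{a,x\}$ in decoy mode. The active sets at round 3 agree when $(x,h)$ is not live. In threat mode, seeding $h$ saves at least $V/2$ nodes in expectation. The three properties hold with $m=1$.

*Gadget for (a).* Take layers $0,\dots,2t$, each with $W=144t^4$ nodes, and add the following edges:

- a path of $r=2t+2$ edges from $a$ to $x$, and edges from $x$ to all of layer 0;
- all edges from each layer to the next, with probability $1-e^{-1/W}$;
- an edge from every node of layer $2t$ to $h$, with probability $t/(8W)$.

The only source in threat mode is $a$. In decoy mode, the sources also include all of layer $i$, where $i$ is uniform in $\{1,\dots,t\}$. The cascade from layer $i$ ends before round $r$, so $\Xi=\{x\}$ in both modes. That layer separates $x$ from the leaves, which gives property 2.

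Suppose that a whole layer adopts $C$ while all later layers are inactive. Let $f_j$ be the fraction that adopts $j$ layers later. Given $f_j$, the variable $Wf_{j+1}$ is binomial with parameters $W$ and $\phi(f_j)$, where $\phi(z)=1-e^{-z}$.

Set $z_0=1$ and $z_{j+1}=\phi(z_j)$. Since $1/2\le1/\phi(z)-1/z\le1$ for $z>0$,
$$\frac1{j+1}\le z_j\le\frac2{j+2}.$$
The function $\phi$ is increasing, concave and 1-Lipschitz on $[0,1]$. Induction therefore gives
$$\mathbb Ef_j\le z_j,\qquad \mathbb E|f_j-z_j|\le\frac j{2\sqrt W}.$$

In threat mode, $z_{2t}\ge1/(3t)$ and the mean error at $j=2t$ is at most $1/(12t)$. So $f_{2t}\ge1/(6t)$ with probability at least $1/2$. The rumor thus reaches $h$ with probability at least $(1-e^{-1/48})/2>1/100$. Seeding $h$ gives property 1.

In decoy mode, $h$ is old with probability at most $z_t\,t/8\le1/4$, and the leaves are old only if $h$ is. Averaging over $i$, any fixed node of a layer is old with probability at most
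$$\frac1t\sum_{j=0}^{t-1}\frac2{j+2}\le\frac{2\ln(t+1)}t.$$
A union bound gives property 3 with $m=\lceil t/(8\ln(t+1))\rceil$. □

Taking $Q=0$ and $t=1$ shows that neither list alone guarantees any constant fraction of OPT, even at constant delay.

Taking $\gamma=\alpha/2$ shows what any guarantee of the form $\alpha\,\mathrm{OPT}-\beta\sigma$ must pay, for fixed $\alpha>0$. With $U=\Xi$ and duration $\Theta(t)$, it requires
$$\beta=\Omega\!\left(\min\Big\{1,\frac{kt}{Q\ln(t+1)}\Big\}\right).$$
So for cascades of polylogarithmic duration and fixed $\varepsilon$, the additive term of Theorem 4.2 is optimal up to polylogarithmic factors whenever it is smaller than $\sigma$.

## 6. CAMPAIGNS WITH UNEQUAL RATES

Claim 2 rests on the fact that the two campaigns use the same paths. We now show that neither $p_L\ge p_C$ nor $p_L\le p_C$ is enough for a bound like Theorem 4.2.

**THEOREM 6.1.** *Fix $\gamma,p\in(0,1)$. There is $c>0$ such that, in each case below, there are arbitrarily large MCICM instances with $k=1$, $U=\Xi$ and $\mathrm{OPT}\ge(1-\gamma)n$ on which every planner saves at most $\gamma n$ nodes in expectation.*

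*(a) Every edge has $p_{L,e}=1$ and $p_{C,e}\in\{p,1\}$. The delay and the duration are $O(\log n)$, and $Q\le cn/\log n$.*

*(b) Every edge has $p_{L,e}\le p_{C,e}$. The delay is 1, the rumor ends by round 5, and $Q\le cn$.*

**PROOF.** Put $\zeta=\gamma/5$ and let $J$ be large. Probabilities not specified below equal 1 for both campaigns.

*(a)* Let $M=\lceil1/\zeta\rceil$, let $b$ be the least integer with $Jp^b\le\zeta$, and put $r=b+3$. The network has nodes $a_1,\dots,a_J$, nodes $v_1,\dots,v_J$, hubs $h_1,\dots,h_M$ and a node $x$. They are connected as follows.

- Each $a_i$ has an edge to every $v_j$ with $j\ne i$.
- Each $a_i$ has an edge to the start of one common path, which ends at $x$ at distance $r$ from $a_i$.
- Each $v_j$ has a private path of $b$ edges to each hub, with $p_C=p$ on these edges.
- The node $x$ has a private path of $b$ edges to each hub.

Let $V$ be the number of nodes so far, and give each hub $V$ leaves. Then $n=(M+1)V=\Theta(J\log J)$. The source is $a_i$ for a uniformly random $i$.

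The cascades from the nodes $v_j$ end before round $r$, so $\Xi=\{x\}$. Each hub is old with probability at most $\zeta$. A seed at $v_i$ reaches every inactive hub in round $r+b$ and wins the tie. Hence $\mathrm{OPT}\ge(1-\zeta)MV\ge(1-2\zeta)n$.

Any other seed saves the leaves of at most one hub, and so saves at most $2V\le2\zeta n$ nodes. In particular, a seed at $a_j$ with $j\ne i$ reaches the hubs one round too late.

Say that a lookup or seed *touches* $j$ if it is at $a_j$, at $v_j$, or inside a private path from $v_j$. By symmetry, as long as $i$ is untouched it is uniform among the untouched indices. The planner therefore seeds $v_i$ with probability at most $(Q+1)/J$, which is at most $\zeta$ when $c$ is small. Its expected saving is at most $3\zeta n$.

*(b)* Take an edge $(a,x)$ and $J$ routes $x\to z_j\to y_j\to u_j$. The edge $(z_j,y_j)$ has probability $1-\zeta$ for both campaigns. For each $j$, add a node $v_j$ with edges to all $u_i$ with $i\ne j$. Finally add $V=\lceil(4J+2)/\zeta\rceil$ leaves. Every $u_j$ has an edge to every leaf, with $p_C=1$ and $p_L=0$.

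Let $\kappa=\ln(1/\zeta)$. The sources are $a$ and each $z_j$ independently with probability $\theta=\kappa/(\zeta J)\le1/2$. The delay is 1.

Call route $j$ *sealed* if $z_j$ is a source and its attempt on $y_j$ failed. Each route is sealed with probability $\kappa/J$, so some route is sealed with probability at least $1-\zeta$. For large $J$, the event $F$ that at least two edges $(z_j,y_j)$ are live also has probability at least $1-\zeta$. If $F$ holds and route $j$ is sealed, a seed at $v_j$ saves every leaf. Hence $\mathrm{OPT}\ge(1-2\zeta)V\ge(1-3\zeta)n$.

Given $\Xi$, only lookups of the nodes $z_j$ are informative. The routes remain independent, and each is sealed with probability at most $\theta\zeta/(1-\theta)\le2\kappa/J$. The planner therefore seeds $v_j$ for a sealed route $j$ with probability at most $2\kappa(Q+1)/J$, which is at most $\zeta$ when $c$ is small.

If it seeds $v_j$ for an unsealed route, then $C$ reaches all the leaves through $u_j$ with probability at least $1-\zeta$. Any other seed blocks at most one route, so on $F$ it saves at most one leaf. There are at most $\zeta n$ nodes that are not leaves. The expected saving is at most $4\zeta n+1\le\gamma n$. □

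## 7. CONCLUSION

We have bounded the amount of history needed to plan a limiting campaign. For equally contagious campaigns, the newly activated nodes alone guarantee no constant fraction of the optimum. With $Q$ chosen lookups, however, a planner attains the ratio $1-1/e-\varepsilon$ up to an additive loss of about $(k/Q)\sigma$. For cascades of polylogarithmic duration this loss is optimal up to polylogarithmic factors. The same holds when the active set is known but the new nodes are not identified, so seeds can be chosen with a guarantee without predicting $\Xi$. For unequal rates, a nearly linear number of lookups may be needed, so the experimental finding of [4] does not extend to all networks.

Two limitations remain. When only $\Xi$ is given, our upper bound is quadratic in the duration and our lower bound is nearly linear, and we have not closed this gap. Our planner also needs a list that contains every newly activated node, so the upper bounds do not cover the model of [4] in which only a random sample of states is observed.
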